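# Abortable Recoverable FCFS Mutual Exclusion from Reads and Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jayanti and Joshi designed a mutual exclusion algorithm that is recoverable, abortable, and first-come-first-served (FCFS). Their algorithm uses compare&swap (CAS) to order the processes, to find the earliest one, and to hand it the lock. We ask whether CAS is needed, and show that it is not if memory is unbounded. We present a deterministic algorithm that satisfies all twelve properties of their specification using only reads and writes. On DSM, Relaxed CC, and Strict CC multiprocessors, a process incurs $O(\log n)$ RMRs in a passage and $O(f+\log n)$ RMRs in an attempt in which it crashes $f$ times, where $n$ is the number of processes. The passage bound matches the lower bound of Attiya, Hendler, and Woelfel. To our knowledge, no sublinear bound was known for FCFS abortable mutual exclusion from reads and writes, even without crashes.

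The main ingredient is a wait-free timestamp algorithm, also from reads and writes, that takes $O(\log n)$ steps per call in the worst case, however many calls are made. We prove that this is optimal among deterministic algorithms whose timestamps come from a fixed ordered set.

Both algorithms use unbounded arrays and counters. A run with $m$ attempts (or calls) accesses $O(m\log n)$ variables of $O(\log(n+m))$ bits each. Neither algorithm adapts to contention.

## 1 Introduction

With non-volatile main memory, a process that crashes loses its registers and its cache, but finds the shared variables intact when it restarts. Golab and Ramaraju [15] formulated *Recoverable Mutual Exclusion* (RME) for this setting. A process calls `try` to enter the critical section (CS), `exit` to leave it, and `recover` after a crash.

Two older requirements are also useful here. An algorithm is *FCFS* [24] if a process secures its place in line within a bounded number of its own steps. It is *abortable* [19, 26] if a waiting process can give up within a bounded number of its own steps. Jayanti and Joshi [21] specified the problem with all three requirements and solved it using read, write, and CAS.

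Their algorithm's optimality rests on a lower bound that is the same with or without CAS [5]. It is therefore natural to ask whether CAS contributes anything to the upper bound. For ordinary mutual exclusion it does not, since CAS can be simulated from reads and writes with a constant number of remote references [14]. That simulation, however, makes processes wait for one another. It cannot be used while a process secures its place, aborts, or exits, and these are exactly the places where Jayanti and Joshi use CAS.

### 1.1 RMR complexity

We measure cost in *remote memory references* (RMRs). On a *distributed shared memory* (DSM) machine, each variable resides with one process, and every access to it by another process is an RMR. On a *cache-coherent* (CC) machine, every non-read operation is an RMR, as is every read of a variable that the reader has not cached. A read caches the variable. In the *Strict* CC model, every non-read operation on a variable invalidates its cached copies. In the *Relaxed* CC model, only an operation that changes the value does so.

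A *passage* lasts from when a process leaves the remainder section until it returns there, possibly by crashing. An *attempt* lasts until it returns there normally, and so may consist of several passages.

### 1.2 Timestamps

A *timestamp algorithm* provides a procedure `token()` that returns elements of an ordered set, called *tokens*. If one call ends before another begins, the first must return the smaller token.

Jayanti and Joshi draw integer tokens from a CAS counter. With reads and writes, wait-free tokens that are natural numbers cost $n-1$ steps (Section 4.6). In the absence of aborts this obstacle can be avoided [8], because the tokens in use stay close to that of the lock holder. With aborts, arbitrarily many tokens may be issued while one process sits in the CS.

### 1.3 Our contribution

We show that tokens from a richer order are exponentially cheaper. We give a deterministic wait-free timestamp algorithm from reads and writes that takes $O(\log n)$ steps per call, independently of the number of calls. Its tokens are lexicographically ordered sequences, yet each can be stored in $O(1)$ words, and two can be compared in $O(1)$ steps. We also prove that $\log_2 n-\log_2(1+\log_2 n)$ steps are necessary for deterministic algorithms, for every fixed order.

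From these tokens we build an abortable FCFS RME algorithm that uses only reads and writes. It incurs $O(\log n)$ RMRs per passage and $O(f+\log n)$ per attempt in all three machine models. Apart from spinning on one flag, a process takes only $O(\log n)$ steps in a passage.

Both algorithms assume unbounded arrays, and words that can hold counters.

### 1.4 Comparison to Jayanti and Joshi's algorithm

Our algorithm meets the same specification without CAS. It also lowers the passage complexity on Strict CC machines from $O(n)$ to $O(\log n)$.

Their algorithm keeps two advantages. It uses $O(n)$ variables, some of them unbounded counters, while ours uses fresh variables in every attempt. It also incurs only $O(\min(k,\log n))$ RMRs at point contention $k$ on DSM and Relaxed CC machines. We leave open whether either advantage can be added to our result.

### 1.5 Related research

With reads and writes, $O(\log n)$ RMRs were known for each requirement separately: FCFS [8], abortability [9, 25], and recoverability [15]. For FCFS together with abortability, the best read/write bound we know of is $O(n)$ [9], while Jayanti achieves $O(\log n)$ with comparison primitives [19]. Katzan and Morrison [23] give a sublogarithmic abortable RME algorithm, which uses fetch&add and CAS and is not FCFS. Jayanti and Jayanti [20] obtain constant amortized cost with swap, under a relaxation of FCFS and without crashes. Eghbali and Woelfel [11] show that abortability can raise the RMR complexity of a problem in the read/write model.

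Lamport's timestamps [24] take $\Theta(n)$ steps. The space complexity of timestamps is settled in [12, 17], where Ellen, Fatourou, and Ruppert already exploit an order richer than the integers to save a register. Max registers give $O(\log m)$ steps per call when there are at most $m\ge n$ calls [2]. For related objects, bounds independent of $m$ are known under randomization [3] and amortization [6]. We know of no earlier deterministic worst-case bound for timestamps that is sublinear in $n$ and independent of $m$.

We borrow several ideas. Sequences and vectors serve as timestamps in [10, 16]. Our tree of minima has the shape of Jayanti's $f$-array [18]. Writing a shared pointer before computing the data it points to follows Afek, Stupp, and Touitou [1]. We use Fenwick's system of intervals [13], and checkpoints in the style of [7]. The lower bound builds on the perturbation arguments of [4, 22].

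## 2 Specification of the problem

We use the specification of [21], summarized here.

### 2.1 Runs

There are $n\ge2$ asynchronous processes, named $1,\dots,n$. They communicate by atomic reads and writes of persistent variables. A *normal step* accesses at most one variable. A *crash step* erases a process's registers and cache and puts it in the remainder section.

The methods `try` and `recover` return IN_CS or IN_REM, which sends the caller to the CS or to the remainder. The environment asks $p$ to abort by setting AbortSignal[$p$]. No process writes this variable, and polling it is local to $p$.

The *status* of a process is initially *good*. If a good process crashes in `try`, the CS, `exit`, or `recover`, its status becomes *recover-from-try*, *-cs*, *-exit*, or *-rem*, respectively. The status becomes good again when `recover` returns. From the remainder, a good process may call `try` or `recover`, and any other process must call `recover`.

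An infinite run is *fair* if the only processes that stop taking steps are good processes in the remainder.

### 2.2 Desirable properties

Below, *bounded* means within a number of the process's own steps that depends only on $n$, provided that it does not crash.

- **P1. Mutual Exclusion.** No two processes are in the CS together.
- **P2. Bounded Exit.** The `exit` method is bounded.
- **P3, P4. Starvation Freedom.** In a fair run in which each process crashes finitely often in each of its attempts, no process stays in `try` forever. (P3 is the special case of finitely many crashes in all.)
- **P5. FCFS.** There is a bound $b$ for which the following holds. Suppose that $p$ takes $b$ consecutive normal steps in an attempt $A$ before an attempt $A'$ of another process $p'$ starts. Suppose also that, in $A$, $p$ gets no abort signal and does not subsequently crash in `try`. Then $p'$ does not enter the CS in $A'$ before $p$ enters it in $A$.
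- **P6. CS Reentry.** After $p$ crashes in the CS, no other process enters the CS before $p$ does.
- **P7. Bounded Recovery to CS.** With status recover-from-cs, `recover` is bounded and returns IN_CS.
- **P8. Bounded Recovery to Exit.** With status recover-from-exit, `recover` is bounded.
- **P9. Fast Recovery to Remainder.** With status good or recover-from-rem, `recover` takes $O(1)$ steps.
- **P10. Bounded Recovery to Remainder.** With status recover-from-try, every execution of `recover` that returns IN_REM is bounded.
- **P11. Bounded Abort.** Suppose that $p$ is in `try`, or in `recover` with status recover-from-try, and that its abort signal is and remains true. Then it reaches the CS or the remainder in a bounded number of steps.
- **P12. No Trivial Aborts.** A crash-free `try` during which the abort signal is false does not return IN_REM.

## 3 The Algorithm

Figure 1 gives the lock and Figure 2 the timestamp algorithm. Section 3.3 explains how `try`, `exit`, and `recover` run this code. For readability, the figures use whole sequences as values and as array indices. Section 4.3 replaces them by $O(1)$ words.

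```
acquire():
 1  t ← token();  put(t, t)
 2  t ← token();  put(t, t)
 3  wait till Go[t] or AbortSignal[p]
 4  if Go[t]: return IN_CS
 5  put(∞, t);  return IN_REM

release():
 6  put(∞, t)

put(x, t):
 7  Leaf[p] ← x
 8  for each proper ancestor u of p's leaf, bottom-up:
 9      g ← min(t, low(u))
10      Cell[p,u] ← ⊥
11      Ptr[u] ← (p, g)
12      Cell[p,u] ← low(u)
13  z ← get(root)
14  if z ≠ ∞ and get(root) ≥ z: Go[z] ← true

get(u):
15  if u is the leaf of a process q: return Leaf[q]
16  (q, g) ← Ptr[u];  c ← Cell[q,u]
17  if c = ⊥: return g  else: return c

low(u):
18  return min(get(left child of u), get(right child of u))
```

**Figure 1.** The lock. Code for process $p$.

```
token():
19  i ← 0
20  for k ← log N − 1 down to 0:
21      j ← i + 2^k;  a ← Alarm[j]
22      if j < ℓ and a = base[j]: i ← j  else: last ← a
23  i ← i + 1
24  if i = ℓ and stay > 0:
25      stay ← stay − 1;  v[ℓ] ← bump(v[1..ℓ−1])
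26  else if i = p:
27      Own[p] ← Own[p] + 1;  v[p] ← digit(v[1..p−1])
28  else:
29      base[i] ← last;  d ← digit(v[1..i−1])
30      if d ≠ v[i]: { v[i] ← d;  announce(i) }
31      ℓ ← i + 1;  stay ← n;  v[ℓ] ← bump(v[1..i])
32  announce(ℓ);  return v[1..ℓ]

digit(σ):
33  return (Max[σ].read(), Own[|σ|+1])

bump(σ):
34  y ← the least integer above Max[σ].read() with y ≡ p (mod n)
35  Max[σ].write(y);  return (y, 0)

announce(h):
36  for each j < N with h ∈ range(j), in increasing order:
37      a ← Alarm[j]
38      if Alarm[j] = a: Alarm[j] ← a fresh value
```

**Figure 2.** The timestamp algorithm. Code for process $p$.

### 3.1 Shared variables and their purpose

A *digit* is a pair of nonnegative integers, and digits are ordered lexicographically. A token is a sequence of between 1 and $n$ digits, and we call its positions *levels*. Tokens are ordered lexicographically, with a proper prefix smaller than its extensions. The value $\infty$ exceeds every token.

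The lock uses a balanced binary tree with one leaf per process.

- **Leaf[$p$]**, initially $\infty$, holds the token that $p$ has registered.
- **Ptr[$u$]**, initially $(1,\infty)$, names the last process to write at the internal node $u$. Its second component is a fallback value, called the *floor*.
- **Cell[$p,u$]**, initially $\infty$, holds the minimum that $p$ computed at $u$. It holds $\bot$ while $p$ is computing it.
- **Go[$t$]**, initially false, admits the owner of token $t$ to the CS. On a DSM machine it resides with that owner.

For the timestamps, let $N$ be the least power of two above $n$. For $1\le j<N$, let $\mathrm{range}(j)=\{j-2^k+1,\dots,j\}$, where $2^k$ is the largest power of two dividing $j$. Each level lies in at most $\log_2 N$ ranges.

- **Alarm[$j$]**, initially $\bot$, changes whenever a digit at a level in $\mathrm{range}(j)$ is announced. A *fresh value* consists of the writer's name and a new serial number.
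- **Own[$p$]**, initially 0, is a counter that only $p$ writes.
- **Max[$\sigma$]**, for each sequence $\sigma$ of fewer than $n$ digits, is a max register with values in $\{0,\dots,12n^4\}$. A read returns the largest value written so far, or 0 if there is none.

We use the following result of Aspnes, Attiya, and Censor-Hillel [2]. A max register with $M$ values has a linearizable wait-free implementation from read/write bits that takes $O(\log M)$ steps per operation. In this implementation the bits start at 0, and every write writes 1.

Process $p$ privately retains its last token $v[1..\ell]$, an array *base*, and a counter *stay*. Initially $\ell=1$ and $\mathit{stay}=n$, so its first call defines $v[1]$ at Line 25.

### 3.2 Informal description

**Understanding `token()`.** Suppose that each process $p$ incremented its own counter and returned the counters of processes $1,\dots,p$. These vectors would be valid timestamps, but reading them takes linear time.

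In lexicographic order, what matters most is the first level that has changed since $p$'s previous call. Lines 19–23 look for it by a binary search on the alarms. Process $p$ rereads that level and ignores all deeper ones. To exceed the earlier tokens that share its new prefix $\sigma$, it appends one digit drawn from Max[$\sigma$].

This is fast only if Max[$\sigma$] stays small. A process that sees no change therefore uses Max[$\sigma$] only $n$ more times, and then goes one level deeper. When it reaches level $p$ it uses Own[$p$], which takes one step to read however large it grows. A slow writer can raise a false alarm and send processes back to $\sigma$. We treat false alarms like true ones, and prove that a process is sent back to the same prefix only $O(n)$ times.

**Understanding `put()`.** Without CAS, a slow process can overwrite Ptr[$u$] at any time. It therefore computes its Cell only after this write, so that the Cell reflects whatever the write erased.

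A reader that finds the Cell empty cannot wait, so it uses the floor. The floor may be out of date, but it is at most the writer's own token. It is therefore smaller than every token requested after it was computed.

**Understanding `acquire()`.** The second token determines the order of entry, and we call it the *ticket*. Registering the first token plays the role of the "choosing" flag in the bakery algorithm [24]: it holds back larger tickets while $p$ obtains its own. Line 13 finds a candidate for the CS. Line 14 verifies the candidate with a read that starts after its token was issued.

### 3.3 Handling crashes

A *round* of $p$ is an execution of `acquire()`, followed by the CS and `release()` if `acquire()` returns IN_CS.

Process $p$ keeps its arrays in private persistent variables. After each instruction (one read or one write), it saves the rest of its local state, including its position in the code, in a persistent variable State[$p$]. There are two exceptions: nothing is saved inside the loop at Line 3, or between the read and the write of Line 38. The saved position is *idle* between rounds, and *cs* between a successful `acquire()` and `release()`.

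- `try` loads State[$p$], saves Line 1 as its position, and runs `acquire()`.
- `exit` first saves Line 6 as its position, and then runs `release()`.
- `recover` loads State[$p$] and resumes from the saved position, skipping Line 3, until the position is *cs* or *idle*. It then returns IN_CS or IN_REM, respectively.

## 4 Proof of Correctness

### 4.1 The effect of crashes

A crash can cause one instruction, or Line 38, to be repeated. It can also end the wait at Line 3 early. We ignore a read whose result was lost.

Repeating a write changes nothing if the variable has a single writer, or if only one value is ever written to it. This covers all variables except Ptr and Alarm. The proofs below allow Line 11 to be executed several times in a row. For the alarms, call an execution of Lines 37–38, together with its repetitions, a *touch* of Alarm[$j$].

**Lemma 1 (Touches).** *Alarm[$j$] never returns to an earlier value, and each touch writes it at most once. During each completed touch, Alarm[$j$] changes at least once.*

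*Proof.* Different touches write different values, and none writes $\bot$. So a value can recur only if some touch writes twice. Consider the first time that this happens. The touch's first write came after it saved $a$, and wrote a value different from $a$. Before its second write, it read $a$ again at Line 38. Thus $a$ had already recurred, a contradiction.

A completed touch either writes, or sees at Line 38 that the variable has changed since Line 37. ∎

### 4.2 Correctness of the timestamps

We first treat each Max[$\sigma$] as an atomic max register of unbounded range. Lemma 4 shows that the stated range suffices, and linearizability then lets us substitute the implementation of [2].

We say that the search in Lines 19–23 *accepts* $j$ if the test at Line 22 succeeds, and *rejects* $j$ otherwise. Its result $i$ has two properties.

- **(S1)** We have $i\le\ell$, and the ranges of the accepted indices partition $\{1,\dots,i-1\}$.
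- **(S2)** The last rejected index is $i$. The ranges of the indices accepted after it partition $\mathrm{range}(i)\setminus\{i\}$.

Indeed, in iteration $k$ the variable $i$ is a multiple of $2^{k+1}$, so the tested index has range $\{i+1,\dots,i+2^k\}$. Only indices below $\ell$ are accepted, which gives (S1). Since $\ell\le n\le N-1$, some index is rejected. All tests after the last rejection succeed, which gives (S2). Here $\ell\le p\le n$ is invariant, because Line 31 is reached only with $i\le\ell$ and $i\ne p$.

A call that executes Lines 29–31 is a *move at level $i$*. Only moves change $\ell$, and they raise it by at most one. Hence the following holds between calls.

- **(S3)** If $j<\ell$, then $p$ has made a move at level $j$, and has made no move at a smaller level since the last such move. So $v[1..j]$ and $\mathit{base}[1..j]$ are as that move left them.

An *access to $\sigma$* is an execution of `bump`$(\sigma)$, of `digit`$(\sigma)$ at Line 29, or of Line 27 with $v[1..p-1]=\sigma$. Since Max and Own never decrease, we have:

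- **(S4)** If one access to $\sigma$ ends before another begins, the second yields a digit at least as large. The digit is strictly larger if the second access is a bump or Line 27.

**Lemma 2 (Alarms).** *Suppose that a search by $p$ accepts $j$, and let $h\in\mathrm{range}(j)$. Let $r_h$ be the time at which $p$ began Line 29 in its last move at level $h$. If an execution of* `announce`$(h)$ *finished touching Alarm[$j$] before the accepting read, then it began before $r_h$.*

*Proof.* We use induction on $j$. Let $\mu$ be $p$'s last move at level $j$. By (S2), $\mathit{base}[j]$ is the value that the search of $\mu$ read from Alarm[$j$], say at time $s$. By Lemma 1, Alarm[$j$] did not change between $s$ and the accepting read, but it did change during the touch. So the touch began before $s$.

If $h=j$, we are done, since $s<r_j$.

Otherwise, by (S2), after time $s$ the search of $\mu$ accepted an index $j'<j$ with $h\in\mathrm{range}(j')$. Alarms are touched in increasing order, so the announcement finished touching Alarm[$j'$] before $s$. By (S3), $p$'s last move at level $h$ was the same then as it is now. The induction hypothesis, applied to the acceptance of $j'$, gives the claim. ∎

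**Lemma 3 (Order).** *Different calls of* `token()` *return different tokens. If a call $c$ ends before a call $c'$ begins, then $c$ returns the smaller token.*

*Proof.* The last digit of a token is produced during its call, by a bump or by Line 27. Bumps on the same prefix yield digits $(y,0)$ with different $y$: the values of one process increase, and those of different processes differ modulo $n$. Only one process can execute Line 27 on a given prefix, and it obtains a new positive second component each time. So tokens are distinct.

Let $c$ return $d_1\cdots d_k$, and let $c'$, a call by $p$, return $e_1\cdots e_{k'}$. Suppose that $j\le\min(k,k')$ and that both tokens begin with the same sequence $\sigma$ of $j-1$ digits. It suffices to show that $d_j\le e_j$, with strict inequality when $j=k'$.

The process executing $c$ obtained $d_j$ from an access to $\sigma$ when it last assigned its $v[j]$. It then executed `announce`$(j)$, at Line 30 or Line 32. Both finished before $c'$ began. Let $i$ be the result of the search in $c'$, so that $k'\in\{i,i+1\}$.

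If $j\ge i$, then $c'$ itself obtains $e_j$ from an access to $\sigma$. When $j=k'$, this access is a bump or Line 27. The claim follows from (S4).

If $j<i$, then $j<k'$, and by (S1) the search accepted an index whose range contains $j$. By Lemma 2, the announcement began before $r_j$. So the access that yielded $d_j$ ended before $r_j$. By (S3), the access that $p$ began at $r_j$ was to $\sigma$ and yielded $e_j$. Again (S4) applies. ∎

**Lemma 4 (Small Max Registers).** *No value computed at Line 34 exceeds $12n^4$.*

*Proof.* Fix a nonempty sequence $\sigma$ of length $i$. An *arrival* is a move at level $i$ that executes `bump`$(\sigma)$. Let $c_1,\dots,c_t$ be the first $t$ completed arrivals of a process $p$. We bound $t$, and may assume that $t\ge4$.

The proper extensions of $\sigma$ form an interval in the order of tokens. By Lemma 3, all tokens of $p$ from $c_1$ to $c_t$ lie in this interval. Thus $\ell>i$ throughout this period, and each move of $p$ at level $i$ in the period is an arrival.

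For $s\ge2$, the search of $c_s$ rejected $i$ although $i<\ell$. So Alarm[$i$] was written between the reads of it by the searches of $c_{s-1}$ and $c_s$. Let $J$ be the time interval from the end of $c_1$ to the start of $c_t$. Taking $s=3,\dots,t-1$, we find at least $t-3$ writes to Alarm[$i$] in $J$.

Each of these writes belongs to a call that announces a level $h\le i$. We claim that each process has at most three such calls that meet $J$. At most two of its calls meet $J$ without being contained in it. By Lemma 3, a call contained in $J$ returns a proper extension of $\sigma$, so at Line 32 it announces a level greater than $i$. If it announces $h\le i$ at Line 30, then digit $h$ has changed, and so the previous token of that process did not extend $\sigma$. The tokens of a process increase, so they enter the interval only once. This proves the claim.

By Lemma 1, a call writes Alarm[$i$] at most twice. Hence $t-3\le6n$. Allowing for one unfinished call, $p$ makes at most $6n+4$ arrivals.

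Each arrival is followed by at most $n$ further bumps at Line 25 before the next move. So there are at most $n(6n+4)(n+1)\le12n^3$ bumps on $\sigma$. The empty sequence has at most $n^2$ bumps. Each bump computes a value at most $n$ above the current maximum, and the lemma follows. ∎

A call of `token()` performs one search, at most two announcements, and a constant number of max register operations. It therefore takes $O(\log n)$ steps, provided that sequences can be handled at constant cost. We arrange this next.

### 4.3 Short tokens

**Lemma 5 (Representation).** *With $O(1)$ additional steps per call, all sequences used as values or indices can be represented in $O(1)$ words, so that two returned tokens can be compared in $O(1)$ steps.*

*Proof.* Identify each call by its process and a serial number. The array Go is indexed by these identifiers.

*Names.* The empty sequence has a fixed name. The name of $\sigma\cdot(y,x)$ is the pair consisting of $x$ and the identifier of the call whose bump on $\sigma$ computed $y$. There is only one such call, and a call bumps at most once. So each sequence has one name, and different sequences have different names.

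Before Line 35, a bump writes its call's identifier in a variable Maker[name$(\sigma),y$]. The procedure `digit` looks it up there. The lookup succeeds because a process always bumps on $\sigma$ before it executes `digit`$(\sigma)$, and so never reads $y=0$. Process $p$ stores the name of $v[1..j]$ beside $v[j]$, and Max is indexed by names.

*Records.* A *record* for a sequence $\sigma$ is an immutable array. Its entry $j$ holds digit $j$ of $\sigma$, the name of $\sigma[1..j]$, and an integer *label*. Process $p$ keeps pointers $\mathit{rec}[j]$ to records, with $\mathit{rec}[0]$ pointing to the empty record.

After a move at level $h$, process $p$ builds a record for $v[1..h]$ in fresh variables, as follows.

1. It computes a label as in [24]. That is, it reads a shared array Num[$1..n$], initially zero, and writes one more than the largest value seen to Num[$p$].
2. It copies the record $\mathit{rec}[h-1]$ and appends the new entry.
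3. It points $\mathit{rec}[h]$ to the result.

This takes $O(n)$ steps, which $p$ spreads evenly over the next $n$ calls that execute Line 25. Another move abandons any unfinished work.

The following is invariant between calls: $\mathit{rec}[j]$ is a finished record for $v[1..j]$ for every $j\le\ell-2$, and also for $j=\ell-1$ if $\mathit{stay}=0$. A move at level $i$ preserves it, because either $i<\ell$, or $i=\ell$ and $\mathit{stay}=0$.

We represent a token by its call identifier, its length $\ell$, the pointer $\mathit{rec}[\max(\ell-2,0)]$, and its last $\min(\ell,2)$ digits. Any one of its digits can then be found in $O(1)$ steps.

*Labels.* Let $\tau$ and $\tau'$ be returned tokens whose records both have an entry $h$, and suppose that $\tau[1..h]<\tau'[1..h]$. We claim that the labels $\lambda,\lambda'$ in these entries satisfy $\lambda<\lambda'$.

The computation of $\lambda$ ended before the start of the call $c$ that returned $\tau$. The computation of $\lambda'$ began after the end of a move $c'$ whose token extends $\tau'[1..h]$. That token exceeds $\tau$, so by Lemma 3, $c'$ did not end before $c$ began. Hence $\lambda$ was written to Num before the computation of $\lambda'$ began. Entries of Num never decrease, and the claim follows.

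*Comparison.* Given tokens of lengths $\ell\le\ell'$, let $h=\max(\ell-2,0)$. If $h>0$ and their entries $h$ hold different names, the labels determine the order. Otherwise the first $h$ digits agree. The order is then determined by digits $h+1,\dots,\ell$, of which there are at most two, and by the lengths. ∎

### 4.4 Correctness of the lock

A round *withdraws* when it first writes $\infty$ to its leaf. We use one observation about `get` repeatedly.

- **(G)** Suppose that `get`$(u)$ reads a value that a put $\pi$ wrote to Ptr[$u$] at time $w$. Then it returns either $\pi$'s floor at $u$, or the result of a `low`$(u)$ that began after $w$.

This holds because the writer's Cell is $\bot$ at time $w$, and only a later execution of Line 12 can fill it.

**Lemma 6 (No Round Is Overlooked).** *Let $A$ be a round whose ticket is $x$. Every* `get`(root) *that begins after $A$ completes Line 1, and ends before $A$ withdraws, returns at most $x$.*

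*Proof.* For each node $u$ on the path from $A$'s leaf to the root, let $s_u$ be the time of $A$'s first write to Ptr[$u$], or to Leaf if $u$ is the leaf. We show by induction along the path that every `get`$(u)$ that begins after $s_u$, and ends before $A$ withdraws, returns at most $x$.

During this period the leaf holds $A$'s first token or its ticket. The first token is smaller by Lemma 3, so the claim holds at the leaf.

Let $u$ be internal, with child $u'$ on the path. The get reads a value that some put $\pi$ wrote to Ptr[$u$] at a time $w\ge s_u>s_{u'}$. By (G), there are three cases.

- It returns the result of a `low`$(u)$ that began after $w$. The induction hypothesis for $u'$ applies.
- It returns $\pi$'s floor, and $\pi$ began Line 9 at $u$ after $s_{u'}$. The induction hypothesis applies again.
- It returns $\pi$'s floor, and $\pi$ began that line before $s_{u'}$. Then $\pi$'s argument $t$ was issued before $A$ requested its ticket. By Lemma 3, the floor is at most $t<x$. ∎

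**Lemma 7 (Entry in Ticket Order).** *Let rounds $A$ and $B$ have tickets $x<z$. Then $A$ withdraws before Go[$z$] is set.*

*Proof.* By Lemma 3, $A$ requested $x$, and so completed Line 1, before $z$ was issued. A process that sets Go[$z$] obtained $z$ at Line 13, so its get at Line 14 began after $z$ was issued. That get returned at least $z>x$. By Lemma 6, $A$ had withdrawn by the time it ended. ∎

**Lemma 8 (Mutual Exclusion and CS Reentry).** *The algorithm satisfies P1 and P6.*

*Proof.* If the saved position of $p$ is *cs*, then Go is true at $p$'s ticket and its round has not withdrawn. By Lemma 7, this holds for at most one process at a time. The saved position is *cs* whenever $p$ is in the CS, and it remains *cs* from a crash in the CS until $p$ reenters. ∎

**Lemma 9 (Bounded Methods).** *The algorithm satisfies P2 and P7–P12.*

*Proof.* By Lemmas 4 and 5, a round takes $O(\log n)$ steps outside Line 3. The `exit` method never reaches that line, `recover` skips it, and `try` leaves it on seeing the abort signal. This gives P2, P8, P10, and P11.

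If `recover` is called with status recover-from-cs, the saved position is *cs*. If it is called with status good or recover-from-rem, the saved position is *idle*. In both cases it returns in $O(1)$ steps, which gives P7 and P9.

Without an abort signal, `try` leaves Line 3 only when Go[$t$] is true. This flag is never reset, which gives P12. ∎

**Lemma 10 (FCFS).** *The algorithm satisfies P5 with $b=O(\log n)$.*

*Proof.* Let $b$ exceed both the number of steps that `try` needs to reach Line 3 and the number of steps in any crash-free `recover`. Let $p,A,p',A'$ be as in P5.

An attempt that begins with `recover` cannot contain $b$ consecutive normal steps of $p$, so $A$ begins with `try`. Suppose that $p$ crashed in `try` before its $b$ steps. Then it completed a `recover` before $A'$ began, and $A$ continued afterwards. So that `recover` returned IN_CS, and $p$ has already entered the CS.

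Otherwise $p$ never crashes in `try` during $A$, and it obtained its ticket before $A'$ began. By Lemmas 3 and 7, $p'$ cannot enter the CS before $p$ withdraws. Since $p$ gets no abort signal, it withdraws only after entering the CS. ∎

**Lemma 11 (Starvation Freedom).** *The algorithm satisfies P3 and P4.*

*Proof.* Consider a fair run in which each process crashes finitely often in each attempt. Every put finishes, and so does every round that does not stay at Line 3 forever. Suppose that some rounds do stay there, and let $x$ be the least of their tickets. We show that Go[$x$] is eventually set, which is a contradiction.

By Lemma 3, only finitely many tokens are smaller than $x$. Each of them is eventually replaced in its leaf. So from some time on, all leaves hold values at least $x$, and one holds $x$.

*Claim 1. Suppose that finitely many puts pass through a node $u$. Then from some time on, every* `get`$(u)$ *returns the minimum of the final values of the leaves below $u$. If Ptr[$u$] is ever written, this holds for every get that begins after the put that writes it last completes Line 12 at $u$.*

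We use induction on the height of $u$. The claim is clear for a leaf, and for a node through which no put passes. Otherwise, let $\pi$ make the last write to Ptr[$u$]. A put finishes all its work at a child of $u$ before it writes Ptr[$u$]. So all writes at both children precede $\pi$'s execution of Line 12 at $u$. By induction, that line computes the stated minimum. Neither Ptr[$u$] nor $\pi$'s Cell at $u$ changes afterwards. This proves Claim 1.

*Claim 2. For every node $u$, every* `get`$(u)$ *that begins sufficiently late returns at least $x$.*

Again we use induction on the height. The claim holds for leaves, and it follows from Claim 1 if finitely many puts pass through $u$. Otherwise, let $T$ be a time after which it holds for both children. Only finitely many puts begin before $T$ or have an argument $t<x$. Wait until all of these have finished and another put has written Ptr[$u$]. From then on, both of the values allowed by (G) are at least $x$. This proves Claim 2.

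If the run has finitely many puts, consider the one that writes Ptr[root] last. By Claim 1, its gets at Lines 13 and 14 both return $x$. If the run has infinitely many puts, consider one that begins sufficiently late. By Claim 2 and Lemma 6, its two gets also return $x$. In either case, the put sets Go[$x$]. ∎

### 4.5 RMR complexity

Outside Line 3, we count every step as an RMR, including each write to State[$p$]. A round has $O(\log n)$ such steps. Each crash adds $O(1)$ more, to load State[$p$] and repeat the interrupted instruction.

Line 3 is free on a DSM machine. On a Strict or Relaxed CC machine, the first read of Go[$t$] caches it. The copy can be invalidated only by a write of true, after which the next read ends the wait. So the wait costs $O(1)$ RMRs, however many processes write the flag. It is not resumed after a crash.

An attempt contains at most one round. Hence a passage incurs $O(\log n)$ RMRs, and an attempt with $f$ crashes incurs $O(f+\log n)$.

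In a run with $m$ attempts, all serial numbers, labels, and values of Own are $O(m\log n)$. Every value and every array index consists of a constant number of these integers and of integers polynomial in $n$. So each fits in $O(\log(n+m))$ bits. Each attempt accesses $O(\log n)$ distinct variables.

### 4.6 Optimality of the timestamps

The next lemma allows any number of variables, of any size. Its second part is the standard perturbation argument of [22], and explains why our tokens cannot be natural numbers.

**Lemma 12 (Lower Bound).** *Consider a deterministic timestamp algorithm from reads and writes, with tokens from a fixed ordered set, in which every call takes at most $d$ steps. Then $n\le(d+1)2^d$. If the tokens are natural numbers in their usual order, then $d\ge n-1$.*

*Proof.* In a given configuration, let $p$ be a process with no pending call, and let $S$ be a set of other processes that are poised to write distinct variables. We say that these variables are *covered*. The *burst* of $(p,S)$ consists of those writes, followed by one solo call of $p$. Its *path* is the list of distinct variables that this call accesses, in order of first access.

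Call $(p,S)$ a *shield* if every covered variable lies on the path. A shield involves at most $d+1$ processes. Its *score* is the sum of $2^{d-j}$ over the covered positions $j$ of the path, an integer between 0 and $2^d-1$.

Let $E$ be an execution by processes outside a shield. There are two possibilities.

- If $E$ writes no uncovered variable of the path, then the burst behaves identically before and after $E$.
- Otherwise, stop $E$ just before the first such write, say by $q$ to position $j$. Add $q$ to $S$, and remove the processes that cover later positions. The first $j$ variables of the path are unchanged, so this gives a shield with a larger score. We say that $E$ *improves* the shield.

Let $F_0$ be the set of all processes, and let $r=\lfloor(n-1)/(d+1)\rfloor$. For $i=1,\dots,r$, choose $p_i\in F_{i-1}$, let it finish any pending call, and start with the shield $(p_i,\emptyset)$. Improve it by executions of processes in $F_{i-1}$ for as long as possible. This stops, because the score is bounded. Let $B_i$ be the final burst and $t_i$ its token, and let $F_i$ be $F_{i-1}$ without the processes of the final shield. After any further execution by processes in $F_i$, the burst $B_i$ still returns $t_i$.

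Choose $z\in F_r$, let it finish any pending call, and start with the shield $(z,\emptyset)$. We improve this shield using $B_r,B_{r-1},\dots,B_1$ in turn. When $B_i$ is considered, the shield of $z$ lies in $F_i$, and only processes in $F_i$ have taken steps since $B_i$ was fixed.

Let $t$ be the token that $z$'s burst would now return. Running that burst and then $B_i$ shows that $t<t_i$. If $B_i$ did not improve $z$'s shield, then running the two bursts in the opposite order would give the same tokens, and hence $t_i<t$. So $B_i$ improves it.

The score of $z$'s shield thus increases $r$ times. Hence $r\le2^d-1$, which gives $n\le(d+1)2^d$.

Finally, suppose that the tokens are natural numbers and $d\le n-2$. Then $r\ge1$ and $F_1$ is nonempty. Once $B_1$ is fixed, a process in $F_1$ can make calls until it obtains a token above $t_1$. The burst $B_1$ then returns $t_1$, a contradiction. ∎

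### 4.7 Main theorems

Lemmas 3–5 and 12 give our result on timestamps.

**Theorem 1.** *With unbounded arrays and counters, there is a deterministic wait-free timestamp algorithm for $n$ processes that uses only reads and writes and takes $O(\log n)$ steps per call, however many calls are made. Its tokens are totally ordered, are represented in $O(1)$ words, and can be compared in $O(1)$ steps. Every deterministic read/write timestamp algorithm with tokens from a fixed ordered set has a call that takes at least $\log_2 n-\log_2(1+\log_2 n)$ steps.*

Lemmas 8–11 and Section 4.5 give our result on mutual exclusion.

**Theorem 2.** *The algorithm of Section 3, with the representation of Lemma 5, is an abortable recoverable mutual exclusion algorithm for $n$ processes that uses only reads and writes and satisfies P1–P12. On DSM, Relaxed CC, and Strict CC machines, a process incurs $O(\log n)$ RMRs in a passage, and $O(f+\log n)$ RMRs in an attempt in which it crashes $f$ times. The algorithm uses unbounded arrays. A run with $m$ attempts accesses $O(m\log n)$ variables of $O(\log(n+m))$ bits each.*

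Every deterministic mutual exclusion algorithm from reads and writes incurs $\Omega(\log n)$ RMRs in some passage on DSM and Strict CC machines, even without crashes or aborts [5]. The passage bound of Theorem 2 is therefore optimal on these machines.
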